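# Can More Evaluation Users Replace Missing Membership Records?

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ comparison over a partly known candidate pool is certified when one model is nearly best for every compatible pool. Existing certificates bound evaluation users separately, although all users face the same pool. We ask how many membership records a large user population can save. In a random benchmark with $n$ candidates and $n^\alpha$ users, $\alpha>1$, exact computation needs no records. Sum-of-squares certificates can need almost all of them, and we determine the fraction they can leave unqueried up to factors independent of $K$ and the tolerance. For unrelated rankings, zero-record certification has tolerance threshold $K^{-3/4}\log K$ when $\alpha<2$ and $K^{-3/4}$ when $\alpha>2$. At tolerance $\epsilon<1/K$, the unqueried fraction has order $(K\epsilon)^{1/\lceil2\alpha\rceil}/K$, against $\epsilon$ for user-wise bounds. A fixed record order and a spectral certificate attain these rates. The lower bounds cover every adaptive policy. Under a noisy-parity assumption, the exponent $1/\lceil2\alpha\rceil$ is optimal among all polynomial-time methods.

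## 1 Introduction

A recommendation benchmark averages many users over one catalog. If the historical catalog is uncertain, some completion may favor either model for any given user. One completion can rarely do so for all users at once.

Anonymous (2027) introduced certified model choice under incomplete membership. That paper exploits cancellation between two models within an evaluation query. Across queries, its Joint and Cutoff certificates add separate worst cases, and an extension merges queries whose orders coincide. Users with different orders therefore bring no cancellation.

This leaves a question: *how many membership records can additional users replace?* Concentration suggests that they replace all of them. A certificate, however, must establish the conclusion for the benchmark at hand, over exponentially many pools. Records then have a second use, which is to make a true comparison provable.

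We give three results. First, a spectral certificate captures cancellation across users. Second, matching lower bounds show that adaptive acquisition and high-degree sum-of-squares reasoning improve it by only a constant factor. Third, a reduction extends the small-tolerance exponent to all polynomial-time policies, assuming that noisy sparse parities are hard.

## 2 The Many-User Evaluation Problem

We use the evaluator of Anonymous (2027) and call its evaluation queries *users*. The catalog has $n$ uncertain candidates, with $n$ even, and $2K$ known members called fallbacks. The true membership $z\in\{0,1\}^n$ is uniform subject to the public count $\sum_i z_i=n/2$. A record reveals one bit.

There are $q=\lceil n^\alpha\rceil$ equally weighted users, where $\alpha>1$ and $2\alpha\notin\mathbb Z$. Put $k=\lceil2\alpha\rceil\ge3$. Fix an even integer $\kappa\ge20k$ and set $L=\kappa K$. Each user draws a uniform ordered sample of $2L$ distinct uncertain candidates. Model $a$ ranks the first $L$ in order, followed by $K$ fallbacks. We study two designs for model $b$.

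- **Separate lists.** It ranks the other $L$ candidates, followed by the other $K$ fallbacks.
- **Adjacent swaps.** It uses $a$'s order, exchanging positions $2j-1$ and $2j$ for every $j\le L/2$.

Each model selects its first $K$ members, denoted $S_{ua}(z)$ and $S_{ub}(z)$. Its value, $Q_a$ or $Q_b$, is the mean selected utility over all users.

Utilities are $p_a+\sigma\xi_{ui}$ on $a$'s list and fallbacks, and $p_b+\sigma\xi_{ui}$ on $b$'s. Here $\sigma>0$ and the labels $\xi_{ui}$ are fair signs. All draws are independent, and everything except $z$ is public. The margin $\Delta=p_a-p_b$ is nonnegative, and zero for adjacent swaps. Thus

$$Q_b-Q_a=-\Delta+\frac{\sigma}{K}F,\qquad F=\frac1q\sum_u f_u,\qquad f_u=\sum_i\xi_{ui}d_{ui},\tag{1}$$

where $d_{ui}=\mathbf 1\{i\in S_{ub}\}-\mathbf 1\{i\in S_{ua}\}$.

**Certified choice.** A model is certified at tolerance $\epsilon\ge0$ when its rival is shown to lead by at most $\epsilon$ on every compatible pool. A certificate supplies upper bounds $H^+$ on $F$ and $H^-$ on $-F$. Define the normalized slack

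$$\eta=K(\epsilon+\Delta)/\sigma,$$

and assume $\eta>0$. If $H^+\le\eta$, model $a$ is certified. If both bounds exceed $\eta$, neither model is.

**Three levels of reasoning.** The *exact* bounds maximize $\pm F$ over compatible pools. The *user-wise* bounds maximize each $\pm f_u$ separately and average. They are at least as tight as Joint and Cutoff.

The *degree-$D$ sum-of-squares* (SoS) bounds maximize $\widetilde{\mathbb E}[\pm F]$ over compatible pseudoexpectations. These are linear functionals on polynomials of degree at most $D$ that send $1$ to $1$, are nonnegative on squares, and vanish on multiples of the Boolean, record and count equations. We take $D\ge4L$. Every nonnegative function of one user's bits is then a square of permitted degree, so SoS respects pointwise inequalities for individual users.

**Conventions.** We let $n\to\infty$ with the other model parameters fixed. "With high probability" means with probability $1-o(1)$. Positive constants $c,C$ depend only on $\alpha$ and $\kappa$, as do those in $\asymp$.

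## 3 Why a Settled Comparison Can Still Need Records

Suppose a fraction $\gamma\in(0,1]$ of candidates remains unqueried. The number of unknown bits per user has order $\lambda=\gamma K$. Define

$$\ell=\begin{cases}1+\sqrt\gamma\,\log K,&\alpha<2,\\ 1,&\alpha>2.\end{cases}$$

Table 1: The order $\psi$ of the best certifiable bound on $\pm F$.

| Certificate | Separate lists | Adjacent swaps |
|---|---|---|
| User-wise | $\lambda$ | $\min\{\lambda,1\}$ |
| Sum of squares | $\ell\min\{\lambda^k,\lambda^{1/4}\}$ | $\min\{\lambda^k,1\}$ |

**Theorem 1 (Users, records and computation).** *Fix $0<\delta<(k-2\alpha)/(k-2)$ and let $4L\le D\le n^\delta$. With high probability, the following hold for both designs.*

*(a) Without any records, $\max_z|F(z)|\le2\sqrt{Kn/q}=o(1)$.*

*(b) Querying the first $\lfloor(1-\gamma)n\rfloor$ identities gives $H^\pm\le C\psi$ in each row of Table 1. A spectral algorithm attains the second row in polynomial time, with exponent depending only on $\alpha$.*

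*(c) Every record set that leaves at least $\gamma n/3$ members and $\gamma n/3$ nonmembers unqueried has $H^\pm\ge c\psi$ in each row.*

For fixed lists and $z$, the quantity $qF(z)$ is a sum of at most $2Kq$ independent signs. Hoeffding's inequality and a union bound give (a), with failure probability at most $2(2/e)^n$. Sections 4 and 5 establish the other parts.

Part (c) covers every adaptive policy. The true pool is uniform and independent of the public data, so the answers are distributed as sampling without replacement. With high probability, a policy buying at most $(1-\gamma)n$ records leaves $\gamma n/3$ candidates of each kind.

Let $\gamma_*$ be the supremum of the fractions that a policy can leave unqueried while certifying a model with high probability. Comparing $\psi$ with $\eta$ gives the evidence cost.

**Corollary 2 (Records that users can replace).** *For separate lists, exact certification has $\gamma_*=1$, while*

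$$\gamma_*^{\rm user}\asymp\min\Big\{1,\frac\eta K\Big\},\qquad \gamma_*^{\rm SoS}\asymp\min\Big\{1,\frac{\max\{\eta^{1/k},\eta^4\}}K\Big\}.\tag{2}$$

*The SoS formula holds when $\alpha>2$, and also when $\alpha<2$ and $\eta^4\log^2K\le K$. Set*

$$\epsilon_0=\begin{cases}\sigma K^{-3/4}(1+\log K),&\alpha<2,\\ \sigma K^{-3/4},&\alpha>2.\end{cases}$$

*With high probability, the spectral certificate needs no records if $\epsilon+\Delta\ge C\epsilon_0$. If $\epsilon+\Delta\le c\epsilon_0$, every policy stopped by SoS needs more than $n/2$.*

**What additional users buy.** At small slack, multiplying the population by $\sqrt n$ changes the exponent from $1/k$ to $1/(k+1)$. The zero-record threshold loses its logarithm at $n^2$ users. No larger polynomial population improves its dependence on $K$.

**What local reranking buys.** Adjacent swaps need no records once $\eta\ge2$. For $\eta\le c$, however, their unqueried fraction has the same order as that of unrelated lists.

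## 4 Spectral Certificates from a Nominal Cutoff

A user's *pattern* marks each drawn position as free, fixed present or fixed absent. Its *type* consists of the pattern and the labels. Given the type, $f=f_u$ is a function of the free signs $x_i=2z_i-1$.

A random type of density $\beta$ has independent positions, with respective probabilities $\beta$, $(1-\beta)/2$ and $(1-\beta)/2$. The *mean* of a type-dependent polynomial averages over this type and over independent uniform free signs. Negating all labels negates $f$, so it suffices to treat $H^+$.

**Proposition 3 (Low-degree majorants).** *At density $\gamma$, there are type-dependent polynomials $P\ge f$ with the following properties.*

1. *Degree zero and mean at most $C\lambda$. For adjacent swaps, $P=2$ is also valid.*
2. *Degree at most $k-1$, mean at most $C\lambda^k$, and nonconstant coefficients that are odd in the labels.*
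3. *For $\lambda\ge1$, mean at most $C\ell\lambda^{1/4}$, with degree at most two if $\alpha<2$ and four if $\alpha>2$.*

The third majorant freezes the cutoff where it would fall if each unknown candidate counted as half a member. The sum up to that position is linear in membership. Second moments confine the actual cutoff to about $\sqrt\lambda$ nearby positions, whose labels contribute about $\lambda^{1/4}$.

**Lemma 4 (Certified averaging).** *Use the evidence in Theorem 1(b) and any majorant from Proposition 3. A spectral algorithm bounds $\widetilde{\mathbb E}[q^{-1}\sum_uP_u]$ for every compatible pseudoexpectation, and hence for every compatible pool. With high probability, its output is at most the mean of $P$ plus $o(1)$.*

The bound is valid on every instance; randomness only makes it small. Taking the best applicable majorant proves Theorem 1(b). For the user-wise row, apply the law of large numbers to the degree-zero majorants. Appendix A gives the proofs.

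## 5 Lower Bounds for Adaptive Acquisition

A law on signs is *$t$-wise uniform* if every set of at most $t$ signs is uniform. Define

$$\Lambda_t(\beta)=\mathbb E_{\text{type of density }\beta}\ \max_{\mu\ (t-1)\text{-wise uniform}}\mathbb E_\mu f.$$

For $t=1$, the maximum is unrestricted.

**Theorem 5 (Local laws survive chosen evidence).** *Fix $0<\beta\le\gamma/10$. With high probability, simultaneously for all record sets in Theorem 1(c), the user-wise bounds are at least $\Lambda_1(\beta)-o(1)$ and the SoS bounds are at least $\Lambda_k(\beta)-o(1)$.*

Records may be chosen after seeing every list and label. We handle this by partitioning the catalog into small cells in advance. Whatever records are bought, almost all remaining candidates can be paired within cells. Opposite memberships within each pair preserve the count. The incidence structure between users and cells remains random and does not depend on the evidence.

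**Proposition 6 (Steering the cutoff).** *For $t\in\{1,k\}$ and both designs,*

$$\Lambda_t\big(\min\{\gamma,1/K\}/10\big)\ge c\min\{\lambda,1\}^t.\tag{3}$$

*For separate lists, $\Lambda_1(\gamma/10)\ge\lambda/20$. There is also a constant $\lambda_0$, depending only on $\alpha,\kappa$, such that for separate lists*

$$\Lambda_k(\gamma/10)\ge c\ell\lambda^{1/4}\qquad(\lambda\ge\lambda_0).\tag{4}$$

One parity constraint gives Eq. (3). For Eq. (4), a few matched moments allow the cutoff to concentrate near a few positions. With only three matched moments, it can also be steered to the peak of an unusually large label sum. This produces the logarithm below $n^2$ users.

When $\lambda\le\lambda_0$, we have $\ell\le1+\sqrt{\lambda_0/K}\log K\le C$, so Eq. (3) already has the required order. Theorem 1(c) follows. Appendices B and C give the proofs.

**Beyond sum of squares.** A noisy $k$-XOR sample is a uniform tuple $I$ of $k$ distinct indices together with a sign $y$. In the null case, $y$ is fair and independent of $I$. In the planted case, $\mathbb E[y\mid I,v]=\frac12\prod_{i\in I}v_i$ for a hidden uniform $v\in\{\pm1\}^n$. We use the sparse-parity assumption (cf. Alekhnovich, 2003): for $\alpha<k/2$, every randomized polynomial-time test given $O(n^\alpha)$ samples has vanishing distinguishing advantage.

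**Proposition 7 (All polynomial-time policies).** *Under this assumption, for separate lists there is $c_{K,k}>0$ with the following property. Suppose a polynomial-time policy always returns a model that is $\epsilon$-best on every compatible pool. If $\eta\le c_{K,k}\gamma^k$, it buys more than $(1-\gamma)n$ records with high probability.*

Thus the exponent $1/k$ in Eq. (2) is conditionally optimal for each fixed $K$. Appendix D gives the reduction.

## 6 Related Work

Anonymous (2027) supplies the evidence model and a constructed three-query example in which separate bounds lose an exact cancellation. Theorem 1 quantifies this loss for random users and determines how much SoS can recover. Candidate-availability queries also arise in voting (Boutilier et al., 2014). Recent certificates for model choice acquire labels or losses (Kuboyama, 2026; Sui & Tang, 2026). Xu et al. (2026) couple users through item-level outcome counts. In these three works the unknowns are outcomes, whereas here they move the ranking cutoff.

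The link between SoS and bounded independence comes from random constraint satisfaction. Allen et al. (2015) combine polynomial majorants with spectral refutation. Kothari et al. (2017) prove the matching lower bound, which we invoke, and Chan et al. (2026) extend the theory to constraints without literals. Pairing variables to enforce a count is due to Kothari et al. (2019). These results leave a local optimization problem for each fixed predicate. We determine its order for top-$K$ evaluation, uniformly in $K$ and the unknown fraction, and allow evidence chosen after seeing the instance.

The exponent $3/4$ has the same origin as the quantile remainder of Bahadur (1966) and Kiefer (1967). Here it is a threshold for certification, while the true fluctuation vanishes. Moment constructions for bounded independence appear in Benjamini et al. (2012). Our logarithmic lower bound uses the three-wise independent walk of Narayanan (2018).

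## 7 Discussion and Conclusion

Many users can settle a comparison for every pool without making it easy to certify. For SoS, they replace all records above a threshold near $K^{-3/4}$ and only a limited fraction below it. In this benchmark, a stronger certificate changes the order of the saving, while a better acquisition policy changes only its constant.

The results concern random lists with $K$ fixed as $n$ grows, and do not predict record counts for trained models. The sharp dependence on $K$ is proved for SoS. Proposition 7 covers all efficient policies, but is conditional and has a $K$-dependent constant.

## A Spectral-Certificate Proofs

### A.1 Users with few unknown bits

Let $\nu\sim\mathrm{Bin}(2L,\gamma)$ count free positions, and let $f^0$ be the value of $f$ when they are all absent. Flipping one bit changes each selection by at most one exchange. Hence $f\le f^0+4\nu$, a constant with mean $8\kappa\lambda$. Under adjacent swaps, only a pair straddling the cutoff can contribute, so $|f|\le2$. This proves Proposition 3(1).

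For part (2), take $P=f$ when $\nu<k$ and $P=f^0+4\nu$ otherwise. Both $f$ and $f^0$ are odd in the labels. The mean is therefore

$$4\,\mathbb E[\nu\mathbf 1\{\nu\ge k\}]\le4\,\mathbb E[\nu(\nu-1)\cdots(\nu-k+1)]\le4(2\kappa\lambda)^k.$$

### A.2 The cutoff remainder

Consider one model. Delete fixed-absent candidates and index the remaining list, including fallbacks. Put $m_j=1/2$ at free entries. At fixed members, put $m_j=1$ and $x_j=0$. Then $z_j=m_j+x_j/2$. Let $M_j,X_j,Z_j,W_j$ be the prefix sums of $m_j,x_j,z_j,\xi_jz_j$, and define

$$T=\min\{j:Z_j=K\},\qquad\tau=\min\{j:M_j\ge K\}.$$

The selected label sum is $W_T$. The pattern determines $\tau$, so $W_\tau$ has degree at most one and mean zero. It suffices to majorize $|W_T-W_\tau|$ for each model.

**Fluctuation within a window.** For $s\ge0$, let $h_s=2^s\lceil\sqrt\lambda\rceil$ and $A_s=\max_{|j-\tau|\le h_s}|W_j-W_\tau|$. We construct $B_s\ge A_s^2$ of the required degree, with mean at most $C\ell^2h_s$.

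Treat each side of $\tau$ separately and split $\xi_jz_j$ into $\xi_jm_j+\xi_jx_j/2$. The squared maximal partial sum of the first terms does not involve $x$. Its mean is at most $4h_s$ by Doob's inequality.

Now let $\nu\le h_s$ count the free entries on this side. Let $A$ be the largest absolute partial sum of their terms $\xi_jx_j$. Write $\Sigma_I$ for the sum over a dyadic interval $I\subseteq\{1,\dots,\nu\}$. A prefix uses at most one interval of each length. For $\nu\ge1$, Cauchy–Schwarz and Hölder give the Rademacher–Menshov bounds

$$A^2\le(1+\log_2\nu)\sum_I\Sigma_I^2,\qquad A^4\le C\sum_I(\nu/|I|)^{1/2}\Sigma_I^4.\tag{5}$$

Under uniform signs, the right sides have expectations at most $\nu(1+\log_2\nu)^2$ and $C\nu^2$. For $\alpha>2$, substitute the second bound into $A^2\le h_s+A^4/h_s$.

For $\alpha<2$, use the first bound with $\nu\le L$ and $\mathbb E\nu\le C\gamma h_s$. To verify the last estimate, condition on which positions were deleted. The remaining uncertain entries are independently free with probability at most $2\gamma$. Forcing entry $j$ to be a fixed member moves $\tau$ by at most one, and makes it independent of that entry's status. Thus

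$$\Pr(j\text{ free},\ |j-\tau|\le h_s)\le2\gamma\Pr(|j-\tau|\le h_s+2).$$

Summing over $j$ proves the estimate and completes the construction of $B_s$.

**Leaving a window.** Since every $m_j\ge1/2$, the event $T>\tau+h$ forces $X_{\tau+h}<-h$. Likewise, $T<\tau-h$ forces $X_{\tau-h-1}>h$. Set $J_0=1$ and

$$J_s=\frac{X_{\tau+h_{s-1}}^2+X_{\tau-h_{s-1}-1}^2}{h_{s-1}^2}\qquad(s\ge1),$$

omitting indices outside the list. Then $J_s\ge1$ whenever $|T-\tau|>h_{s-1}$. Its mean is at most $2\gamma L/h_{s-1}^2\le C4^{-s}$.

Put $\theta_s=\ell\sqrt{h_0}\,2^{3s/2}$. Apply $A_s\le A_s^2/\theta_s+\theta_s$ at the first scale containing $T$. All terms below are nonnegative, so

$$|W_T-W_\tau|\le\sum_s\big(B_s/\theta_s+\theta_sJ_s\big).$$

The sum stops once its window covers the list. Its mean is at most $C\ell\sqrt{h_0}\sum_s2^{-s/2}\le C\ell\lambda^{1/4}$. This proves Proposition 3(3). ∎

### A.3 Averaging across users

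We use matrix Bernstein (Tropp, 2012). For independent centered matrices $\Xi_j$ of polynomial dimension and norm at most $R$, it gives $\|\sum_j\Xi_j\|=O(\sqrt{V\log n}+R\log n)$ with high probability. Here $V$ bounds the norms of $\sum_j\mathbb E\Xi_j\Xi_j^\top$ and $\sum_j\mathbb E\Xi_j^\top\Xi_j$.

Let $U$ be the unqueried set. The evidence is independent of the users. With high probability it fixes $\sum_{i\in U}x_i=o(n)$, and the empirical type law converges to the density-$\gamma$ law. The constant coefficients of the $P_u$ therefore average to the mean of $P$ plus $o(1)$.

There are finitely many types and monomials. Fix a type and $d\ge1$ of its free positions. Given all types, users of this type supply independent uniform $d$-tuples of distinct elements of $U$. We certify that the sum of their monomials is $o(q)$ in absolute value.

**The case $\lceil d/2\rceil<\alpha$.** Count the tuples in a matrix $B$, using $\lfloor d/2\rfloor$ coordinates for rows and the rest for columns. The polynomial represented by $\mathbb EB$ is symmetric, so the count equation reduces it to a known constant. That constant is $o(q)$. The remainder is bounded by $n^{d/2}\|B-\mathbb EB\|$. Bernstein with $V=O(q/n^{\lfloor d/2\rfloor})$ bounds this by

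$$O\Big(\sqrt{qn^{\lceil d/2\rceil}\log n}+n^{d/2}\log n\Big)=o(q).$$

**The remaining case.** Here $d=k-1=2e+1$ and $\alpha=e+1/2+\rho$, with integer $e\ge1$ and $0<\rho<1/2$. Only the second majorant has such terms. Grouping types with opposite labels gives the tuples independent fair signs. We apply the standard odd-degree argument (Coja-Oghlan et al., 2007; Allen et al., 2015).

Group the signed sum by its first index, writing it as $\sum_i x_iG_i$. Represent $G_i$ by a matrix $B_i$ on $U^e\times U^e$. Let $\Xi_i$ be $B_i\otimes B_i$ with each user's product with itself removed. Cauchy–Schwarz gives

$$\Big(\widetilde{\mathbb E}\sum_i x_iG_i\Big)^2\le n\sum_i\widetilde{\mathbb E}G_i^2\le n\Big(q+n^{2e}\Big\|\sum_i\Xi_i\Big\|\Big).\tag{6}$$

A row or column of $B_i$ receives $O(q/n^{e+1})=o(1)$ users in expectation. With high probability all receive at most $\log n$, so $\|\Xi_i\|\le\log^2n$.

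For a given row or column to occur in $s$ of the $\Xi_i$, there must be $2s$ distinct users with $e+1$ prescribed indices each. This has probability at most $\binom ns\,O(q/n^{e+1})^{2s}$. With high probability, every row and column therefore occurs in $O(n^{2\rho})$ matrices.

Given the tuples, the $\Xi_i$ are independent and centered, with $V=O(n^{2\rho}\log^4n)$. Bernstein gives $\|\sum_i\Xi_i\|=O(n^\rho\log^3n)$. The right side of Eq. (6) is then $o(q^2)$.

The algorithm computes these norms and adds the resulting bounds, weighted by the absolute coefficients. Matrix dimensions are at most $n^k$. Each inequality uses only the evidence equations and positivity in degree at most $2k\le4L$. This proves Lemma 4. ∎

## B From Local Laws to Chosen Evidence

### B.1 The pseudoexpectation theorem

Consider constraints on $N$ Boolean variables. Each has a scope of $r\ge k$ distinct variables and its own $(k-1)$-wise uniform law on that scope.

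A *configuration* of size $s$ chooses $s$ distinct constraints and at least $k$ variables from each scope. Its *excess* is the number of chosen incidences minus the number of distinct chosen variables. Given a size limit $S$, the *closure* of a variable set $A$ is the union of all configurations of size at most $S$ whose once-covered variables lie in $A$.

**Theorem (Kothari et al., 2017).** *Let $0<\zeta<1$ and $r/\zeta\le S\le N/2$. Suppose every configuration of size $s\le2S$ has excess at most $(k-\zeta)s/2$. Then there is a pseudoexpectation of degree $\lfloor\zeta S/3\rfloor$ with the following property. On any scope whose closure contains no other constraint, its marginal is that constraint's law.*

The marginal property is part of their construction, which defines local moments through the planted distribution on the closure.

### B.2 Cells fixed before acquisition

Partition the uncertain candidates into cells of sizes between $\log n$ and $2\log n$. Discard users who draw twice from one cell; with high probability there are $o(q)$ of them. Each other user defines a scope of $2L$ cells. A new draw hits a specified set of $m$ cells with conditional probability $O(m\log n/n)$.

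Choose $\theta\in(\alpha,k/2)$ and $\delta_1$ with $\delta<\delta_1<(\theta-\alpha)/(\theta-1)$. The bound on $\delta$ permits this. Put $\zeta=k-2\theta\in(0,1)$ and $S=\lceil n^{\delta_1}\rceil$.

Take a union bound over the users, their chosen positions, and the positions that repeat a cell. Some configuration of size $s\le2S$ has excess above $\theta s$ with probability at most

$$\binom qs2^{4Ls}\,O(s\log n/n)^{\theta s}\le O\big(n^{\alpha-\theta}s^{\theta-1}\log^\theta n\big)^s.$$

These probabilities sum to $o(1)$. The cited theorem therefore applies, with degree exceeding $n^\delta$.

Suppose the closure of user $u$'s scope contains another user. Delete $u$ from a witnessing configuration. What remains has size $s\ge1$ and $w\ge ks$ incidences, and covers each of its cells outside that scope at least twice. There are at most $w/2$ such cells. Its excess is thus at least $ks/2-2L$, which forces $s\le4L/\zeta$.

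If $u$ is exposed first, at least $ks/2$ of these incidences hit an already exposed cell. The probability of any such bounded configuration is at most

$$\sum_{1\le s\le4L/\zeta}O\big(q^s(\log n/n)^{ks/2}\big)=o(1).$$

By Markov's inequality, with high probability all but $o(q)$ users receive their prescribed marginals. This event depends only on the lists and holds for every choice of laws.

### B.3 Completing the records and the count

Take any record set from Theorem 1(c). Pair unqueried candidates within cells, losing at most one per cell, and keep $\lfloor\beta n/2\rfloor$ pairs. Give each cell a sign variable $v$. Assign each kept pair in it the memberships $(1+v)/2$ and $(1-v)/2$.

Each pair accounts for one member and one nonmember. At least $\gamma n/3$ of each are unqueried, so the other unqueried bits can be fixed to complete the count. This affine substitution satisfies all record and count equations identically.

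Call the paired candidates free. The fractions of free, present and absent candidates tend to $\beta$, $(1-\beta)/2$ and $(1-\beta)/2$. There are at most $3^n$ such markings, and $q/n\to\infty$. Hoeffding's inequality and a union bound show that the empirical type law converges to the density-$\beta$ law, uniformly over these markings.

An undiscarded user's candidates lie in distinct cells, so every assignment of its free signs extends to a compatible pool. This gives the user-wise bound $\Lambda_1(\beta)-o(1)$.

For SoS, give each undiscarded user the maximizing law in the definition of $\Lambda_k$. Transfer it to the corresponding cell signs, and use independent uniform signs on the rest of the scope. Apply the cited theorem and substitute. The result is a compatible pseudoexpectation. Each of the $o(q)$ exceptional users contributes at least $-2K$, so $\widetilde{\mathbb E}F\ge\Lambda_k(\beta)-o(1)$. This proves Theorem 5. ∎

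## C Local Laws That Move the Cutoff

Fix a pattern. Let $\mu_0$ be uniform, and let $\mu_1$ be another permitted law that does not depend on the labels. Put $e_i=\mathbb E_{\mu_1}d_i-\mathbb E_{\mu_0}d_i$. Choosing the better law after seeing the labels gives

$$\mathbb E_\xi\max\{\mathbb E_{\mu_0}f,\mathbb E_{\mu_1}f\}=\tfrac12\mathbb E|\xi\cdot e|\ge\|e\|_2/4.\tag{7}$$

The inequality follows from Hölder and $\mathbb E(\xi\cdot e)^4\le3\|e\|_2^4$. On patterns not treated below we use $\mu_0$, which contributes zero.

### C.1 A parity before the boundary

Let $\beta=\min\{\gamma,1/K\}/10$ and extend $a$'s pattern to an infinite independent sequence. An entry that is not fixed absent is free with probability $\rho=2\beta/(1+\beta)$. Exactly $t$ free entries precede the $K$-th fixed member with probability

$$\binom{K+t-1}{t}\rho^t(1-\rho)^K\ge\frac45\cdot\frac{(\beta K)^t}{t!}.$$

Given this event, that member's position $j$ is a sum of $K+t$ independent geometric variables with success probability $p\in[0.5,0.55]$. Each has parity bias $p/(2-p)<2/5$, so $j$ is odd with probability at least $0.42$. Markov's inequality gives $\Pr(j\ge L)\le2(K+t)/L\le0.2$. Entry $j+1$ is independently a fixed member with probability at least $0.45$.

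With probability at least $c\min\{\lambda,1\}^t$, we therefore have exactly $t$ free predecessors, an odd $j<L$, and a fixed member at $j+1$. In either design, $b$ never selects the candidate at $j$. Model $a$ selects it exactly when all $t$ free predecessors are absent.

Let $\mu_1$ be uniform conditional on an odd number of those predecessors being present. This law is $(t-1)$-wise uniform and has $|e_j|=2^{-t}$. Equation (7) proves Eq. (3).

For the user-wise bound on separate lists, take $\beta=\gamma/10$. Make a free candidate present exactly when it lies among $b$'s first $K$ positions and has label $+1$. Each such candidate is selected, giving mean contribution $\beta K/2$. All other contributing labels are independent of the selections. Hence $\Lambda_1(\beta)\ge\lambda/20$.

### C.2 A cutoff with few possible locations

Use separate lists and $\beta=\gamma/10$. In the rest of this appendix, $o(1)$ refers to $\lambda\to\infty$, uniformly in $K$ and $\gamma$. Keep $a$'s free signs uniform and independent. Apply the notation of Appendix A.2 to $b$, and set

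$$h=\sqrt{2\beta K},\qquad\tau_0=\min\{j:M_j\ge K-2h\},\qquad r_j=2(K-M_j)/h.$$

The *zone* consists of indices $j>\tau_0$ with $r_j\ge-4$. Along it, $r_j$ decreases from $4-o(1)$ to $-4+o(1)$ in steps $1/h$ or $2/h$. It has at most $8h$ entries.

Call the free signs up to $\tau_0$ *steering signs*. Let $N$ be their number and $Y$ their sum. For $j\ge\tau_0$,

$$2(Z_j-K)=Y+\sum_{\tau_0<l\le j}x_l-hr_j.\tag{8}$$

Undeleted uncertain entries are independently free with probability $2\beta/(1+\beta)<1/5$, and have mean mass $1/(1+\beta)$. Also, $\tau_0$ is a stopping time. Binomial concentration gives the following properties with probability $1-o(1)$:

- The zone ends before the fallbacks.
- $N=(1+o(1))h^2$.
- Every run of at least $\sqrt h$ zone entries is at least half fixed.

Fix such a pattern. Consider laws on $\{0,\dots,N\}$ matching the first $k-1$ moments of $\mathrm{Bin}(N,1/2)$. Their polytope has $k$ equality constraints, so a vertex has at most $k$ atoms. Draw the number of present steering candidates from that vertex, and choose the subset uniformly. Factorial moments show that the signs are $(k-1)$-wise uniform. Making all other signs independent and uniform defines $\mu_1$.

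Under both laws, the middle term of Eq. (8) has variance at most $8h$ in the zone. A fixed member at $j$ is selected exactly when $Z_j\le K$. Under $\mu_0$, this has probability $\Phi(r_j)+o(1)$, where $\Phi$ is the standard normal distribution function.

Under $\mu_1$, some open subinterval of $[0,1]$ of length $1/(k+1)$ contains no atom of $Y/h$. For $r_j$ in its second or fourth fifth, the selection probability equals one common constant up to $o(1)$. The values of $\Phi$ on these two fifths differ by at least $c$. On one of them, every fixed member therefore has $|e_j|\ge c$, after decreasing $c$.

That fifth contains at least $ch$ fixed members. Equation (7) gives

$$\Lambda_k(\beta)\ge c\sqrt h.\tag{9}$$

Since $h^2=\lambda/5$, this proves Eq. (4) when $\alpha>2$ or $\sqrt\gamma\log K\le1$.

### C.3 The logarithm below $n^2$ users

Suppose $\alpha<2$, so $k\le4$, and $\sqrt\gamma\log K>1$. We use the theorem of Narayanan (2018): for large $w$, there are three-wise uniform signs $\omega_1,\dots,\omega_w$ whose largest absolute partial sum has expectation $\Omega(\sqrt w\log w)$. Multiplying all signs by one independent fair sign gives the same order for the largest partial sum.

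Let the *window* be the indices with $r_j\in[1/4,1/2]$. It begins at a stopping time and has at least $h/8-1$ entries. Since $\gamma h\to\infty$, it contains $w\ge c\gamma h$ free entries with probability $1-o(1)$. Fix such a pattern. Then $w\le h$ and $\log w\ge c\log K$.

Set $x_j=\xi_j\omega_j$ at the free window entries, indexing the walk by those entries. Make the other non-steering signs independent and uniform. Let $V_j$ sum the $\omega_l$ with $l\le j$, and let $j^*$ maximize it over the window. Thus

$$\mathbb EV_{j^*}\ge c\sqrt{\gamma h}\log K.$$

**Steering toward the peak.** Let $\mathcal G$ be the event that the middle term of Eq. (8) has absolute value at most $h/8$ throughout the zone. The expectation of the first bound in Eq. (5) needs only pairwise independence. Hence $\Pr(\mathcal G^c)\le C\log^2h/h$.

On $\mathcal G$, let $y$ be the value of $Y$ that makes $Z_{j^*}=K$. It has the parity of $N$, and Eq. (8) places it in $[h/8,5h/8]$. Off $\mathcal G$, let $y\in\{0,1\}$ have that parity. Fix $y_0=2h+O(1)$ of the same parity.

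Given the non-steering signs, draw $Y$ symmetrically from $\{\pm y,\pm y_0\}$, with

$$\Pr(|Y|=y)=\frac{y_0^2-N}{y_0^2-y^2}\in[3/4-o(1),\,1].$$

Choose the steering signs uniformly given their sum. Symmetry makes their odd moments vanish. The identity $\mathbb EY^2=N$ and exchangeability make their pair correlations vanish. They are thus three-wise uniform conditional on all other signs, so the joint law is three-wise uniform.

**The resulting gain.** In the zone, write $W_j=W_{\tau_0}+V_j/2+W'_j$, where

$$W'_j=\sum_{\tau_0<l\le j}\xi_l\big(m_l+\tfrac12x_l\mathbf 1\{l\text{ outside the window}\}\big).$$

The coefficients of the labels in $W'$ are independent of those labels. Doob's inequality gives $\mathbb E\max_j|W'_j|\le C\sqrt h$. Also $\mathbb EW_{\tau_0}=0$, since each sign is unbiased given the labels.

On $\mathcal G$, the outcome $Y=y$ has conditional probability at least $1/3$ and gives $W_T=W_{j^*}$. For the other three outcomes, Eq. (8) places $T$ in the zone with $|hr_T-Y|\le h/8$, and hence outside the window. Then $V_T$ is zero or the full walk sum, whose expected absolute value is at most $\sqrt w$.

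Every outcome satisfies $K-4h\le Z_{\tau_0}<K$, so $|W_T-W_{\tau_0}|\le4h$. Since $-1\le V_{j^*}\le h$, the event $\mathcal G^c$ costs at most $C\log^2h$. Altogether,

$$\Lambda_k(\beta)\ge c\sqrt{\gamma h}\log K-C\sqrt h.$$

Combining this with Eq. (9) gives $\Lambda_k(\beta)\ge c\ell\lambda^{1/4}$ and completes Proposition 6. ∎

## D Reduction from Noisy Parities

Let $j=\max\{K,k\}+1$. The selection indicator at rank $j$ is $z_j\mathbf 1\{\sum_{l<j}z_l<K\}$. Its Fourier coefficient $\phi$ on the first $k$ ranks is nonzero. Indeed, if $K\ge k$, the second factor is $1-\prod_{l\le K}z_l$. If $K<k$, that factor has top coefficient $\pm2^{-k}\binom{k-1}{K-1}$. Set $c_{K,k}=|\phi|2^{-k-1}$.

Suppose the policy stops within $(1-\gamma)n$ records with probability bounded away from zero along a subsequence. It then returns one particular model with such probability along a further subsequence. We treat model $a$; for $b$, negate the planted labels.

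Create one user from each sample $(I,y)$. Put $I$ in the first $k$ ranks of $b$'s list, and give rank $j$ the label $\operatorname{sign}(\phi)y$. Draw everything else, including the true pool $z$, as in Section 2. Null samples produce exactly that benchmark.

For planted samples, put $\omega(z')=\langle2z'-1,v\rangle/n$. Hoeffding's inequality and a union bound give, simultaneously for all balanced $z'$,

$$F(z')=\tfrac12|\phi|\,\omega(z')^k+o(1)\tag{10}$$

with high probability. Every other Fourier term has vanishing expectation, because $2z'-1$ has average zero and $v$ has average $o(1)$.

Run the policy. Let $U_1$ and $U_0$ be its unqueried members and nonmembers. For each set, average $y\,\mathbf 1\{I\subseteq U_i\}$ over $n$ fresh samples. Accept if the policy returned $a$ within budget and both averages have absolute value at most $n^{-1/3}$. In the null case both checks pass with high probability, so acceptance has probability bounded away from zero.

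In the planted case, the averages have conditional means $\frac12(n^{-1}\sum_{l\in U_i}v_l)^k+o(1)$. Outside an event of probability $o(1)$, acceptance therefore implies $\sum_{l\in U_i}v_l=o(n)$ and $|U_i|\ge\gamma n/3$ for both sets.

Remove $\lfloor\gamma n/7\rfloor$ members of $U_1$ with $v_l=-1$, and add equally many candidates from $U_0$ with $v_l=1$. The resulting pool $z'$ is compatible with the records and the count. Since $\omega(z)=o(1)$ with high probability, it has $\omega(z')=4\gamma/7+o(1)$. Equation (10) gives $F(z')>c_{K,k}\gamma^k\ge\eta$, contradicting the policy's guarantee.

Planted samples are thus accepted with probability $o(1)$. The test contradicts the assumption, which proves Proposition 7. ∎
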